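\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\title{Bahadur efficiency of martingale transform tests when parameters are estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Khmaladze's martingale transform makes goodness-of-fit tests with estimated parameters asymptotically distribution-free. We determine its cost in the Bahadur sense. We consider smooth families whose scores grow at most logarithmically in the tail probabilities and vary regularly in the right tail, estimators with sub-Gaussian deviations, and levels taken over a compact parameter set. If the scores converge at a power rate at the right end point, the exact and approximate slopes of the supremum test agree locally. Otherwise, and in particular if a score is unbounded there, the exact slope is zero at every alternative with a finite approximate slope. Under a further growth condition we find the subexponential large deviations, with their constants. For testing normality against a continuous alternative with a finite sixth moment, the sample size needed at level $\alpha$ is of order $\log^3(1/\alpha)$, against $O(\log(1/\alpha))$ without the transform. The integral test does not suffer this loss. Neither does the supremum test if the transform is made to end at a nondegenerate interior quantile, which leaves the limit law unchanged.
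\end{abstract}
{keywords: asymptotic efficiency, large deviations, Khmaladze transform, composite hypothesis}

\section{Introduction}

A composite goodness-of-fit hypothesis is usually tested by comparing the empirical distribution function (EDF) with a fitted member of the null family. The limit law of the resulting statistics depends on the family, and in general on the unknown parameter \cite{durbin}.

The standard way of removing this dependence is the martingale transform of Khmaladze \cite{khm81,khm93}. It scans the sample from left to right and turns the estimated empirical process into one that converges to a Brownian motion. It has been applied to exponentiality testing \cite{haywood}, regression \cite{kk04}, quantile regression \cite{koenker} and dynamic models \cite{bai}. The transform is one-to-one, so no information is lost under contiguous alternatives \cite{kk09}. Fixed alternatives are a separate matter, and the natural tool for them is the Bahadur efficiency \cite{bahadur}.

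For a simple hypothesis the exact Bahadur slopes of EDF tests are collected in \cite{nikitin}, and the martingale version of the Kolmogorov test was treated by Podkorytova \cite{podk}. With estimated parameters, large deviations of untransformed statistics were studied by Arcones \cite{arcones} for the normal law and by Nikitin and Tchirina \cite{tchirina} for the exponential law. Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{mno} compared five EDF normality tests by means of approximate slopes, which use only the tail of the limit law and often agree locally with the exact ones. The same method is used in \cite{ebner,meintanis}. Khmaladze's test is mentioned in \cite{mno} but not evaluated, and we know of no large deviation result for it when parameters are estimated.

In this paper we obtain such results for $d$-parameter families, under the conditions of smoothness, tail regularity and estimation stated in Section~2. The outcome depends on the scores at the point where the scan ends. If they converge there at a power rate, as for the Cauchy law, the approximate slope of the supremum test is locally exact. If they do not, as for the normal, exponential, gamma and logistic laws, the exact slope is zero wherever the approximate one is finite. For the normal law this happens even at alternatives against which the local approximate efficiency is one.

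We also measure the loss. When the $d$ scores behave like powers of the cumulative hazard, the sample size needed at level $\alpha$ is of order $\log^{d+1}(1/\alpha)$, at alternatives under which the statistic has a positive finite limit. Thus each estimated parameter costs one more factor $\log(1/\alpha)$. Finally, we show that the loss is removed by ending the scan at a nondegenerate interior quantile.

Zero slopes are known in other settings, for example for Kolmogorov statistics with heavy weights \cite{gs}. Here there is no weight, and the effect is produced by the transform itself. The competition between a Gaussian deviation and one large observation, which gives our rate function, was found for sums by Nagaev \cite{nagaev}. The freedom to choose the order of scanning is due to Khmaladze \cite{khm93}.

Section 2 introduces the statistics and describes their limits. Section 3 contains the large deviations and the efficiencies.

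\section{Test statistics}

Let $X_1,\dots,X_n$ be i.i.d. The null family is $\{F_\vt:\vt\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is open and $d\ge1$. The densities $f_\vt(x)$ are jointly continuous and positive on a common open interval $J$, which carries all distributions considered. Put
\[
h_\vt=(1,\nabla_\vt\log f_\vt)^\top,\qquad L_\vt=-\log\big(F_\vt(1-F_\vt)\big).
\]
A scan visits the point $x$ at time $V_\vt(x)\in[0,1)$. In the \emph{usual scan} $V_\vt=F_\vt$. In the \emph{circular scan} $V_\vt$ is the fractional part of $F_\vt-u_0$, where $u_0\in(0,1)$ is fixed. This scan starts at the $u_0$-quantile, runs through the right and then the left tail, and returns to its starting point. Define
\begin{gather*}
\Gamma_\vt(u)=\int_{V_\vt>u}h_\vt h_\vt^\top dF_\vt,\qquad
M_\vt(u)=\int_{V_\vt\le u}\Gamma_\vt(V_\vt)^{-1}h_\vt\,dF_\vt,\\
\psi_{u,\vt}(x)=\I\{V_\vt(x)\le u\}-h_\vt(x)^\top M_\vt\big(u\wedge V_\vt(x)\big).
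\end{gather*}
Given an estimator $\hat\vt\in\Theta$, the transformed process is
\[
w_n(u)=\frac1n\sum_{i=1}^n\psi_{u,\hat\vt}(X_i),\qquad 0\le u\le1 .
\]
The basic identities of the transform \cite{khm81,khm93}, which follow from Fubini's theorem, are
\begin{equation}\label{iso}
\int\psi_{u,\vt}h_\vt\,dF_\vt=0,\qquad \int\psi_{u,\vt}\psi_{u',\vt}\,dF_\vt=u\wedge u'.
\end{equation}
They extend to $u=1$ by the bounds in Lemma \ref{kernel} below. We study
\begin{itemize}
\item the supremum statistic $K_n=\sup_{u\le1}|w_n(u)|$, with the usual scan;
\item its trimmed version $K_n^{\rm tr}=\sup_{u\le u_n}|w_n(u)|$, where $u_n\to1$;
\item the integral statistic $\Omega_n=\big(\int_0^1w_n^2(u)du\big)^{1/2}$, with the usual scan;
\item the statistic $K_n^\circ=\sup_{u\le1-1/n}|w_n(u)|$, with the circular scan.
\end{itemize}

The letters $c,C$ denote positive constants that may change from line to line. In the conditions and in Lemmas \ref{kernel} and \ref{cells}, constants and limits are uniform on compact subsets of $\Theta$. The following three conditions are assumed throughout.

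\begin{itemize}
\item[(A)] $\log f_\vt(x)$ is twice continuously differentiable in $\vt$, and its first and second derivatives are bounded in absolute value by $CL_\vt(x)$.
\item[(E)] $\Pb_\vt(|\hat\vt-\vt|>\delta)\le Ce^{-cn\delta^2}$ for $0<\delta\le1$.
\item[(T)] As functions of $s=-\log(1-F_\vt(x))\ge s_0$, the components of $h_\vt$ span the same space as $y_0(s_0,s),\dots,y_d(s_0,s)$, where $y_0=1$ and
\[
y_j(r,s)=\int_{r\le v_j\le\dots\le v_1\le s}\ \prod_{i=1}^j\frac{q_i(v_i)}{q_i(r)}\,dv_1\cdots dv_j .
\]
Here the $q_i$ are positive continuous functions, possibly depending on $\vt$, and $q_i(s+\tau)/q_i(s)\to e^{\beta_i\tau}$ as $s\to\infty$, uniformly in $\tau\in[0,1]$. The $\beta_i$ are continuous in $\vt$, and $\beta_2,\dots,\beta_d\ge0$.
\end{itemize}
Whenever the circular scan is used we also assume that $u_0$ is nondegenerate:
\begin{itemize}
\item[(C)] $h_\vt(F_\vt^{-1}(v))$ has $d$ derivatives in $v$ near $u_0$, jointly continuous in $(v,\vt)$, and its Wronskian at $u_0$ is not zero.
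\end{itemize}

By Bernstein's inequality, (E) holds for maximum likelihood estimators in exponential families at interior parameter values, and for consistent estimators that are smooth functions of finitely many sample quantiles. Condition (T) is one of regular variation. To check it one chooses a basis $1,a_1,\dots,a_d$ of the span of $h_\vt$ and computes
\begin{equation}\label{q}
q_1=a_1',\qquad q_2=(a_2'/q_1)',\qquad q_3=((a_3'/q_1)'/q_2)',\ \dots,
\end{equation}
with derivatives in $s$. Examples are given in Section \ref{calc}.

Put $\rho_0=0$, $\rho_j=\beta_1+\dots+\beta_j$ and $\rho=\rho_d$. After enlarging $s_0$, iteration of (T) shows that, for every $\eta>0$, the ratio $q_i(r+\tau)/q_i(r)$ lies between constant multiples of $e^{(\beta_i\pm\eta)\tau}$. If $q_i(s)=e^{\beta_is}$, then $\partial_\tau y_j(r,r+\tau)$ is the convolution of $e^{\rho_1\tau},\dots,e^{\rho_j\tau}$, and $\rho_j$ is the largest of these exponents. Hence, in general, for $j\ge1$ and $r\ge s_0$,
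\begin{equation}\label{potter}
c_\eta e^{(\rho_j-\eta)\tau}\,\I\{\tau\ge1\}\le\partial_\tau y_j(r,r+\tau)\le C_\eta e^{(\rho_j+\eta)\tau}.
\end{equation}
Together with (A) this gives $\rho\le0$. It also shows that \emph{$\rho<0$ exactly when all scores converge at the right end point at the rate of a power of $1-F_\vt$}. A score that is unbounded there forces $\rho=0$. Below, ``$\rho<0$'' and ``$\rho=0$'' are meant for all $\vt\in\Theta$.

\subsection{The kernel of the transform}

We first record some consequences of (A). Integrating the score over the smaller tail shows that the derivative of $F_\vt$ along a segment in $\Theta$ is at most $CF_\vt(1-F_\vt)L_\vt$ in absolute value. Hence, if $|\vt-\vt'|\le\Delta$ and $\Delta$ is small,
\begin{equation}\label{pert}
|F_\vt-F_{\vt'}|+\Big|\log\frac{L_\vt}{L_{\vt'}}\Big|\le C\Delta,\qquad
\Big|\log\frac{f_\vt}{f_{\vt'}}\Big|+|h_\vt-h_{\vt'}|\le C\Delta L_\vt .
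\end{equation}
Also $\Pb_\vt(L_\vt>z)\le4e^{-z}$ and $\E_\vt L_\vt=2$. For both scans, $|V_\vt-V_{\vt'}|\le C\Delta$ outside a set of $F_\vt$-measure at most $C\Delta$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{gamma}
\|\Gamma_\vt(u)-\Gamma_{\vt'}(u')\|\le C\Delta^{1/2}\qquad\text{if also }|u-u'|\le\Delta .
\end{equation}
By (T) or (C), $\Gamma_\vt(u)$ is nonsingular for $u<1$.

When $\rho=0$, the size of the kernel is governed by
\begin{equation}\label{Lambda}
\Lambda_t(s)=\kappa\int_{s_0}^{s\wedge t}y_d(r,s)\,dr,\qquad\kappa=\prod_{j=1}^d(1-\rho_j),
\end{equation}
taken to be zero if $s\wedge t\le s_0$. This function is nondecreasing in $s$ and $t$.

\begin{lemma}\label{kernel}
Put $s=-\log(1-V_\vt(x))$ and $t=-\log(1-u)$. For both scans $\|\Gamma_\vt(u)^{-1}\|\le C(1-u)^{-C}$.

{\rm(a)} For the circular scan, and for the usual scan with $\rho<0$,
\[
|\psi_{u,\vt}(x)|\le C\big(L_\vt(x)+s\wedge t\big).
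\]

{\rm(b)} For the usual scan with $\rho=0$ and every $\eta>0$,
\begin{equation}\label{main}
\big|(-1)^{d+1}\psi_{u,\vt}(x)-\Lambda_t(s)\big|\le\eta\Lambda_t(s)+C_\eta L_\vt(x).
\end{equation}
Moreover $\Lambda_t(s)\le Ce^{(s\wedge t)/8}(1+s)$, and $\Lambda_\infty(s)/s\to\infty$ as $s\to\infty$. If $|h_\vt|\ge cs$ for large $s$, then $\Lambda_t(s)/s\to\infty$ as $s,t\to\infty$.
\end{lemma}

\begin{proof}
Regard $h$ and $\Gamma$ as functions of the logarithmic time, so that $\Gamma(r)=\int_r^\infty hh^\top e^{-s}ds$. With $k(r,s)=e^{-r}h(r)^\top\Gamma(r)^{-1}h(s)$ we have
\begin{equation}\label{psik}
\psi_{u,\vt}(x)=\I\{s\le t\}-\int_0^{s\wedge t}k(r,s)\,dr .
\end{equation}
Any fixed bounded range of $r$ contributes at most $C|h(s)|\le CL_\vt(x)$. The function $k(r,\cdot)$ is the element of the span of $h$ determined by
\begin{equation}\label{repr}
\int_0^\infty k(r,r+\tau)\,y(r+\tau)\,e^{-\tau}d\tau=y(r)\quad\text{for all $y$ in that span}.
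\end{equation}

Consider the usual scan. For $r\ge s_0$ the functions $y_j(r,\cdot)$ form a basis of the span, so $k(r,s)=\sum_jc_j(r)y_j(r,s)$. As $r\to\infty$, $y_j(r,r+\tau)$ converges to the function $y_j^\infty(\tau)$ with Laplace transform $\prod_{i=0}^j(p-\rho_i)^{-1}$. By \eqref{potter} the convergence holds in $L^2(e^{-\tau}d\tau)$. The Gram matrices therefore converge to a nonsingular matrix, and \eqref{repr} shows that the $c_j(r)$ have limits $c_j$.

The $y_j^\infty$ span the exponential polynomials with exponents $\rho_0,\dots,\rho_d$, counted with multiplicity. The limit of \eqref{repr} thus says that the left side of the next identity vanishes at the points $1-\rho_j$, with the same multiplicities. Hence
\[
1-\sum_{j=0}^d\frac{c_j}{(p-\rho_0)\cdots(p-\rho_j)}=\prod_{j=0}^d\frac{p-1+\rho_j}{p-\rho_j}.
\]
If $\rho_d=0$, clearing denominators and putting $p=0$ gives $c_d=(-1)^d\kappa$. If $\rho<0$, all $y_j$ are bounded by \eqref{potter}, so $k(r,s)$ is bounded for large $r$ and $s\ge r$. This gives (a) for the usual scan.

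For the circular scan, (C) and Taylor's formula give a basis of the form $e^{-js}+o(e^{-ds})$, $0\le j\le d$. Multiplied by $e^{jr}$ and evaluated at $s=r+\tau$, these functions converge to $e^{-j\tau}$ uniformly in $\tau\ge0$. By \eqref{repr}, $k(r,s)$ is again bounded for large $r$ and $s\ge r$, and (a) follows.

In all cases $-\frac{d}{dr}\log\det\Gamma(r)=k(r,r)$ is bounded for large $r$. Since $\Gamma$ is bounded, this proves the bound on $\Gamma^{-1}$.

It remains to prove (b). Enlarging the domain of integration and using (A) and $\sum\beta_i=0$, we get
\begin{equation}\label{yd}
y_d(r,s)\le y_d(s_0,s)\prod_{i=1}^d\frac{q_i(s_0)}{q_i(r)}\le Ce^{r/8}(1+s).
\end{equation}
This gives the upper bound for $\Lambda_t$. Next let $2\le j\le d$, and split the integral defining $y_{j-1}$ at $v_{j-1}=r+T$. Since $\beta_j\ge0$, we have $\int_r^{r+T}q_j(v)dv\ge Tq_j(r)/2$ for large $r$. Therefore
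\[
y_{j-1}\le(2/T)\,y_j+C_T\,y_{j-2}.
\]
By induction on $j$, for every $\eta>0$ we have $y_{j-1}\le\eta y_j+C_\eta$ for large $r$ and all $s\ge r$. Consequently
\[
|k(r,s)-(-1)^d\kappa y_d(r,s)|\le\eta\kappa y_d(r,s)+C_\eta,\qquad s\ge r\ge r_\eta .
\]
Integrating in $r$, and using \eqref{yd} for $r\le r_\eta$, we obtain \eqref{main}.

If $r$ is large and $s\ge r+T$, then $y_d(r,s)\ge y_d^\infty(T)/2$. As $\rho_0=\rho_d=0$, we have $y_d^\infty(T)\uparrow\infty$, and so $\Lambda_\infty(s)/s\to\infty$.

Finally, by (A) and the convergence of the Gram matrices, the coefficients of $h$ in the basis $y_j(r,\cdot)$ are $O(r)$. Thus $|h(s)|\le Cr(1+y_d(r,s))$ for large $r$. If $|h(s)|\ge cs$, dividing by $r$ and integrating gives $\Lambda_t(s)\ge cs\log(s\wedge t)-Cs$ for large $s,t$.
\end{proof}

For the sharp results we use one more condition.
\begin{itemize}
\item[(P)] $\rho=0$ and $\Lambda_\infty(s)\sim\lambda(\vt)s^m$, with $m>1$ and $\lambda$ positive and continuous.
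\end{itemize}

Now let $\vt_0$ be the true parameter, and write $\Pb,\E,L$ for $\Pb_{\vt_0},\E_{\vt_0},L_{\vt_0}$. Fix a small $\delta_0>0$. A \emph{cell} is a box $B$ of pairs $(u,\vt)$ with $|\vt-\vt_0|\le\delta_0$. For the circular scan we require in addition that, for some $n\ge2$, $u\le1-1/n$ on $B$ and the diameter of $B$ in $\vt$ is at most $n^{-1/3}$. We write $\osc_B=\sup_B-\inf_B$.

\begin{lemma}\label{cells}
Uniformly in $u,u'$ and $|\vt-\vt_0|\le\delta_0$,
\begin{equation}\label{mom}
\E\psi_{u,\vt}=O(|\vt-\vt_0|^2),\qquad\E\psi_{u,\vt}\psi_{u',\vt}=u\wedge u'+O(|\vt-\vt_0|).
\end{equation}
For every cell $B$ of diameter $\Delta$,
\begin{equation}\label{osc}
\E\sup\nolimits_B\psi^4\le C,\qquad\E(\osc_B\psi)^2\le C\Delta^c .
\end{equation}
In the cases of Lemma {\rm\ref{kernel}(a)}, also $\E\exp(c\sup_B|\psi|)\le C$.
\end{lemma}

\begin{proof}
By (A) and \eqref{pert}, in $L^2(F_\vt)$,
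\[
f_{\vt_0}/f_\vt=1+(\vt_0-\vt)^\top\nabla\log f_\vt+O(|\vt-\vt_0|^2).
\]
By Lemma \ref{kernel}, $\psi_{u,\vt}$ is bounded in $L^4(F_\vt)$. Now \eqref{iso} gives \eqref{mom}.

For the usual scan, Lemma \ref{kernel} and \eqref{pert} bound $\sup_B|\psi|$ by $CL$ if $\rho<0$, and by $Ce^{L/6}$ if $\rho=0$. For the circular scan fix $(u',\vt')\in B$. On $B$ we have $|F_\vt-F_{\vt'}|\le C_1n^{-1/3}$ and $t\le\log n$. Treating separately the $x$ for which $|F_{\vt'}(x)-u_0|$ is larger or smaller than $2C_1n^{-1/3}$, we get
\[
\sup\nolimits_B|\psi|\le C\big(L-\log|F_{\vt'}-u_0|\big).
\]
Since $f_{\vt_0}/f_{\vt'}$ is bounded in $L^2(F_{\vt'})$, the moment bounds follow.

For the oscillation we may assume that $\Delta$ is small. Fix $(u',\vt')\in B$ and put $\eta=\Delta^{c'}$, with $c'>0$ small. Let $N$ be the set where $V_{\vt'}$ is within $\eta$ of $u'$, or $F_{\vt'}$ is within $\eta$ of $0$, $1$ or $u_0$. Then $\Pb(N)\le C\eta^{1/2}$, so $N$ contributes at most $C\eta^{1/4}$ to $\E(\osc_B\psi)^2$.

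Outside $N$, the indicator in $\psi$ is constant on $B$, $V_\vt\le1-\eta/2$, and $L\le C/\eta$. For $u\le1-\eta/2$, the bound on $\Gamma^{-1}$ together with \eqref{pert} and \eqref{gamma} shows that $|M_\vt(u)|\le C\eta^{-C}$, and that $M_\vt(u)$ changes by at most $C\eta^{-C}\Delta^{1/2}$ when its arguments change by $C\Delta$. Hence $\osc_B\psi\le C\eta^{-C}\Delta^{1/2}$ outside $N$. For small $c'$ this proves \eqref{osc}.
\end{proof}

\subsection{Asymptotic behaviour}

Let $W$ be a standard Brownian motion on $[0,1]$. For the usual scan, part (i) of the next theorem is a version of Khmaladze's theorem \cite{khm81,kk09}. We include a proof in order to cover $K_n^\circ$.

\begin{theorem}\label{limits}
{\rm(i)} Under the null hypothesis $\sqrt nK_n$, $\sqrt nK_n^{\rm tr}$ and $\sqrt nK_n^\circ$ converge in distribution to $\sup|W|$, and $\sqrt n\,\Omega_n$ to $\|W\|_{L^2}$.

{\rm(ii)} Let the sample come from a continuous distribution $G$ under which $\hat\vt\to\vt_G\in\Theta$ in probability and $\int L_{\vt_G}dG<\infty$. For $K_n$ with $\rho=0$ assume also {\rm(P)} and $\int L_{\vt_G}^mdG<\infty$. For $K_n^\circ$ assume that $G$ has a locally bounded density. Put $B_G(u)=\int\psi_{u,\vt_G}dG$, with the relevant scan. Then $K_n$ and $K_n^\circ$ converge in probability to $\sup_{u<1}|B_G(u)|$, and $\Omega_n$ to $\|B_G\|_{L^2}$. These limits are positive if $G\ne F_{\vt_G}$ and $\int\nabla\log f_{\vt_G}dG=0$.
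\end{theorem}

\begin{proof}
(i) Consider the functions $\psi_{u,\vt}$ with $|\vt-\vt_0|\le n^{-2/5}$ and $u$ stopped at the upper limit of the statistic. By \eqref{osc}, uniformly in $n$, they are H\"older continuous in $L^2$, have polynomial $L^2$ bracketing numbers, and have an envelope bounded in $L^4$. By \cite[Theorem 19.28]{vdv}, their centred empirical process converges to $W(u)$, which does not depend on $\vt$. By \eqref{mom} and (E), the drift at $\hat\vt$ is $O(\sqrt n|\hat\vt-\vt_0|^2)=o_P(1)$.

(ii) At each point $(u,\vt_G)$ the kernel is continuous in its index for $G$-almost every $x$. The uniform law of large numbers therefore holds on any compact range of $u$ on which there is an integrable envelope. By Lemma \ref{kernel}, this covers $[0,u_1]$ for every $u_1<1$, and all of $[0,1]$ in the case of $K_n$.

For $\Omega_n$ the remaining range is controlled by $|\psi_{u,\vt}|\le C(1-u)^{-1/8}L_\vt$. For $K_n^\circ$, let $t_1=-\log(1-u_1)$ be large. By \eqref{psik} and the boundedness of $k$,
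\[
|\psi_{u,\vt}-\psi_{u_1,\vt}|\le\I\{s>t_1\}+C\int_{t_1}^{\log n}\I\{s>r\}\,dr,\qquad u_1\le u\le1-1/n .
\]
The set $\{s>r\}$ is an interval, whose empirical measure is at most $Ce^{-r}+O_P(n^{-1/2})$ uniformly. So the remaining range contributes at most $C(1-u_1)+o_P(1)$, and likewise for $B_G$.

Finally, regard $h$ as a function of $V$, and put $z(u)=\int_{V>u}h\,dG$. Then
\[
B_G(u)=G(V\le u)-\int_0^uh^\top\Gamma^{-1}z\,dv .
\]
If $B_G\equiv0$, then $z'=-hh^\top\Gamma^{-1}z=\Gamma'\Gamma^{-1}z$, so $\Gamma^{-1}z$ is constant. By the score equation its value at $0$ is $(1,0,\dots,0)^\top$. Hence $V$ is uniform under $G$, that is, $G=F_{\vt_G}$.
\end{proof}

\section{Exact Bahadur efficiency}

Fix a nonempty compact set $\Theta_0\subset\Theta$. For a statistic $T_n$ put
\[
P_n(\eps)=\sup_{\vt\in\Theta_0}\Pb_\vt(T_n\ge\eps),
\]
so that the $p$-value is $p_n=P_n(T_n)$. For a location--scale family with equivariant estimators the probability does not depend on $\vt$, and $\Theta_0$ plays no role.

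The exact slope at an alternative is the limit in probability of $-2n^{-1}\log p_n$. We denote the lower and upper limits in probability by $\underline c_T$ and $\overline c_T$. If $T_n\to b$ in probability, the approximate slope is $c_T^*=a_Tb^2$. By Theorem \ref{limits}(i), $a_T=1$ for the supremum statistics and $a_T=\pi^2/4$ for $\Omega_n$. The efficiency is the ratio of a slope to twice the Kullback--Leibler distance from the alternative to the null family \cite{bahadur,nikitin}.

\subsection{The exact slope of the supremum test}

\begin{theorem}\label{zero}
Let $\rho=0$ and $T_n=K_n$. Then
\[
\lim_{n\to\infty}n^{-1}\log P_n(b)=0\qquad\text{for every }b>0 .
\]
Hence the exact slope is zero at every alternative under which $T_n$ is bounded in probability. If $|h_\vt|\ge cs$ for large $s$, the same holds for $K_n^{\rm tr}$, however slowly $u_n\to1$.

Under {\rm(P)}, the exact slope of $K_n$ is also zero at every $G$ under which $\hat\vt\to\vt_G\in\Theta$ in probability and $\int L_{\vt_G}dG<\infty$.
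\end{theorem}

The last integral is finite whenever $G$ is at a finite Kullback--Leibler distance from the family, because $L_\vt$ has an exponential moment. The theorem remains true, a fortiori, if the level is taken over all of $\Theta$.

\begin{proof}
Write $S_\vt=-\log(1-F_\vt)$. Fix $\vt_0\in\Theta_0$, and take $\delta$ so small that $L/2\le L_\vt\le2L$ and $|F_\vt-F_{\vt_0}|\le1/4$ for $|\vt-\vt_0|\le\delta$. For $\eta>0$ consider the event
\[
3\eta n\le S_{\vt_0}(X_1)\le3\eta n+1,\qquad\sum_{i\ge2}L(X_i)\le4n,\qquad|\hat\vt-\vt_0|\le\delta .
\]
By independence and Markov's inequality, the first two requirements hold with probability at least $e^{-3\eta n}/4$. By (E), for small $\eta$ and large $n$ the whole event has probability at least $e^{-3\eta n}/5$.

On this event $S_{\hat\vt}(X_1)\ge\eta n$ and $\sum_iL_{\hat\vt}(X_i)\le Cn$. By \eqref{main}, $(-1)^{d+1}\psi\ge\frac12\Lambda_t-CL_{\hat\vt}$ at every observation. Therefore
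\begin{equation}\label{low}
T_n\ge\frac1{2n}\inf_{|\vt-\vt_0|\le\delta}\Lambda_t(\eta n)-C,
\end{equation}
with $t=\infty$ for $K_n$ and $t=-\log(1-u_n)$ for $K_n^{\rm tr}$. The right side tends to infinity by Lemma \ref{kernel}(b). As $\eta$ is arbitrary, the first assertions follow.

Under (P), \eqref{low} gives $P_n(c\eta^mn^{m-1})\ge e^{-3\eta n}/5$ for $K_n$. Under $G$ we have $\max_iL_{\vt_G}(X_i)=o_P(n)$. Hence, with probability tending to one,
\[
K_n\le\frac Cn\sum_iL_{\vt_G}^m(X_i)=o_P(n^{m-1}),
\]
and so $p_n\ge e^{-3\eta n}/5$.
\end{proof}

\subsection{Large deviations of the supremum test}

The next theorem gives the actual order of the $p$-values, from moderate to fixed deviations.

\begin{theorem}\label{sharp}
Assume {\rm(P)}, let $T_n=K_n$, and put $\lambda=\max_{\Theta_0}\lambda(\vt)$. If $\eps_n>0$ is bounded and $n\eps_n^2/\log n\to\infty$, then
\[
-\log P_n(\eps_n)\sim I_n(\eps_n),\qquad
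I_n(\eps)=\min_{0\le z\le\eps}\Big\{\frac{n(\eps-z)^2}2+\Big(\frac{nz}\lambda\Big)^{1/m}\Big\}.
\]
\end{theorem}

The rate does not depend on the estimator. We prove both bounds simultaneously for all parameter values near $\vt_0$, and for the lower bound we use the following lemma.

\begin{lemma}\label{tilt}
Let the functions $\phi_\vt$ satisfy $\E\phi_\vt=O(|\vt-\vt_0|^2)$ and $\E\phi_{\vt_0}^2=v\in(0,\infty)$, and let $\E(\osc_B\phi)^2\le C\Delta^c$ for small boxes $B$ of diameter $\Delta$ near $\vt_0$. If $\delta_n\to0$, $n\delta_n^2\to\infty$ and $0\le a_n=O(\delta_n)$, then
\[
\log\Pb\Big(\inf_{|\vt-\vt_0|\le\delta_n}\sum_{i=1}^n\phi_\vt(X_i)\ge na_n\Big)\ge-\frac{na_n^2}{2v}-o(n\delta_n^2).
\]
\end{lemma}

\begin{proof}
Given $\eta>0$, choose a bounded $\chi$ with $\E\chi=0$, $\E\chi\phi_{\vt_0}=1$ and $\E\chi^2\le1/v+\eta$. Under $\Pb'$ let the observations be i.i.d.\ with density $(1+(a_n+\eta\delta_n)\chi)f_{\vt_0}$. Then $\E'\phi_\vt=a_n+\eta\delta_n+o(\delta_n)$ uniformly on the ball.

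The bracketing numbers of $\{\phi_\vt\}$ under $\Pb'$ are polynomial, uniformly in $n$. By \cite[Corollary 19.35]{vdv}, the empirical means differ from their expectations by $O_{P'}(n^{-1/2})=o_{P'}(\delta_n)$, uniformly in $\vt$. So the event $A_n$ in the statement has $\Pb'(A_n)\to1$. The entropy inequality gives
\[
-\Pb'(A_n)\log\Pb(A_n)\le\log2+\frac n2(a_n+\eta\delta_n)^2\big(\E\chi^2+o(1)\big).
\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $\eps=\eps_n$ and $r=I_n(\eps)$. Then $r/\log n\to\infty$ and $r=O(n^{1/m})$. Put $\delta_n=A\sqrt{r/n}$, with $A$ so large that $\Pb(|\hat\vt-\vt_0|>\delta_n)\le Ce^{-2r}$.

\emph{Upper bound.} The estimates are uniform in $\vt_0\in\Theta_0$. By \eqref{osc}, the set $[0,1]\times\{|\vt-\vt_0|\le\delta_n\}$ can be covered by $n^C$ cells of diameter at most $1/n$ with $\E(\osc_B\psi)^2\le n^{-2}$. For a cell and a sign put $Z=\sup_B(\pm\psi)$. Since $\log n=o(r)$, it suffices to show, uniformly in the cell, that
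\begin{equation}\label{goal}
\Pb\Big(\sum_iZ(X_i)\ge n\eps\Big)\le e^{-r+o(r)} .
\end{equation}
By \eqref{mom}, $\E Z=O(r/n)$ and $\E Z^2\le1+o(1)$. Let $\ell=\log^2n$. By \eqref{main}, \eqref{pert} and (P), we have $|Z|\le C\ell^m$ on $\{L\le\ell\}$ and $|Z|\le\lambda_nL^m$ on $\{L>\ell\}$, where $\lambda_n\to\lambda$. Hence $\sum_iZ(X_i)\le U+\lambda_nH^m$, where
\[
U=\sum_iZ(X_i)\I\{L(X_i)\le\ell\},\qquad H=\sum_iL(X_i)\I\{L(X_i)>\ell\}.
\]
Fix $\eta\in(0,1)$ and let $0\le\tau\le\sqrt{2r/n}$. Then $\tau\ell^m\to0$, and $\E e^{(1-\eta)L}\I\{L>\ell\}$ tends to zero faster than any power of $n$. A second order expansion of the exponential gives
\begin{equation}\label{mgf}
\E\exp\big(\tau U+(1-\eta)H\big)\le\exp\big(n\tau^2/2+o(r)\big).
\end{equation}
With $\tau=0$ we get $\Pb(H\ge r)\le e^{-(1-\eta)r+o(r)}$.

For an integer $0\le j\le r$ put $z_j=\lambda_n(j+1)^m/n$, so that $(nz_j/\lambda)^{1/m}=j+o(r)$. If $j\le H<j+1$, the event in \eqref{goal} forces $U\ge n(\eps-z_j)$. Apply \eqref{mgf} with $\tau=\min\{(\eps-z_j)_+,\sqrt{2r/n}\}$. The logarithm of the probability of this case is at most
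\[
-\min\{n(\eps-z_j)_+^2/2,\ r\}-(1-\eta)j+o(r)\le-(1-\eta)r+o(r),
\]
by the definition of $I_n$. Summing over $j$ and letting $\eta\to0$ proves \eqref{goal}.

\emph{Lower bound.} Let $\vt_0\in\Theta_0$ satisfy $\lambda(\vt_0)=\lambda$, and let $z$ attain the minimum in $I_n(\eps)$. For small $\eta>0$ put $s^*=(nz/\lambda)^{1/m}+\eta r$. Then $s^*\to\infty$ and $s^*\ge(1+\eta)(nz/\lambda)^{1/m}$. Let $\phi_\vt=(-1)^{d+1}\psi_{1,\vt}$.

The event $S_{\vt_0}(X_n)\ge s^*$ has probability $e^{-s^*}$. For large $n$ it implies, by \eqref{main}, \eqref{pert} and (P), that $\phi_\vt(X_n)\ge nz$ for all $|\vt-\vt_0|\le\delta_n$. Since $\eps-z=O(\delta_n)$, Lemma \ref{tilt} shows that $\sum_{i<n}\phi_\vt(X_i)\ge n(\eps-z)$ holds for all these $\vt$ with probability at least $\exp(-n(\eps-z)^2/2-o(r))$.

The two events are independent, so their intersection has probability at least $e^{-(1+\eta)r-o(r)}$. On it $K_n\ge\eps$ unless $|\hat\vt-\vt_0|>\delta_n$, which has probability at most $Ce^{-2r}$. Let $\eta\to0$.
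\end{proof}

Fix a required power in $(0,1)$. Let $N_T(\alpha)$ be the least sample size from which on the test $\{p_n\le\alpha\}$ has this power.

\begin{corollary}\label{size}
Assume {\rm(P)}, and let $K_n\to b\in(0,\infty)$ in probability under the alternative. Then
\[
n^{-1/m}\log p_n\overset{P}{\to}-(b/\lambda)^{1/m},\qquad
N_K(\alpha)\sim\frac\lambda b\log^m\frac1\alpha\quad(\alpha\to0).
\]
\end{corollary}

\begin{proof}
For fixed $\eps$ the minimizer in $I_n(\eps)$ tends to $\eps$, so $I_n(\eps)\sim(n\eps/\lambda)^{1/m}$. The first claim follows from the monotonicity of $P_n$. Put $n_\alpha=(\lambda/b)\log^m(1/\alpha)$. Then the power tends to one uniformly in $n\ge(1+\eta)n_\alpha$, and to zero for $n=\lfloor(1-\eta)n_\alpha\rfloor$.
\end{proof}

In contrast, the untransformed statistic $D_n=\sup|F_n-F_{\hat\vt}|$, where $F_n$ is the EDF, has $P_n(\eps)\le Ce^{-cn\eps^2}$. This follows from \eqref{pert}, (E) and the Dvoretzky--Kiefer--Wolfowitz inequality. Thus $N_D(\alpha)=O(\log(1/\alpha))$ whenever $D_n$ has a positive limit.

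\subsection{Local Bahadur slopes in the remaining cases}

\begin{theorem}\label{local}
Let $T_n$ be $\Omega_n$ or $K_n^\circ$, or let $T_n=K_n$ and $\rho<0$. If $0<\eps_n\to0$ and $n\eps_n^2/\log n\to\infty$, then
\begin{equation}\label{md}
-\log P_n(\eps_n)\sim a_Tn\eps_n^2/2 .
\end{equation}
Consequently, if $T_n\to b>0$ in probability under the alternative, then $\underline c_T>0$. Along any family of such alternatives with $b\to0$,
\[
\underline c_T/c_T^*\to1,\qquad\overline c_T/c_T^*\to1 .
\]
\end{theorem}

We do not claim that $\underline c_T=\overline c_T$ at a fixed alternative. Condition (E) does not specify the large deviations of the estimator.

\begin{proof}
Write $\eps=\eps_n$. For independent centred elements $Z_i$ of a Hilbert space, Pinelis and Sakhanenko \cite{pinelis} proved that
\[
\E\cosh\Big(\tau\Big\|\sum_iZ_i\Big\|\Big)\le\prod_i\E\big(e^{\tau\|Z_i\|}-\tau\|Z_i\|\big).
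\]
Suppose that $\E e^{c\|Z\|}\le C$, $\|\E Z\|=o(\eps)$ and $\E\|Z\|^2\le v+o(1)$, with $v>0$ fixed. Centring and taking $\tau=\eps/v\to0$, we get
\begin{equation}\label{bern}
\log\Pb\Big(\Big\|\sum_iZ(X_i)\Big\|\ge n\eps\Big)\le-(1+o(1))\frac{n\eps^2}{2v}.
\end{equation}
Put $\delta_n=A\eps$, with $A$ so large that $\Pb(|\hat\vt-\vt_0|>\delta_n)\le Ce^{-a_Tn\eps^2}$.

For the supremum statistics use $n^C$ cells as in the proof of Theorem \ref{sharp}. By Lemma \ref{cells}, \eqref{bern} applies to $Z=\sup_B(\pm\psi)$ with $v=1$. This gives the upper bound on $P_n$. The lower bound follows from Lemma \ref{tilt} with $\phi_\vt=\psi_{u,\vt}$ and $v=u<1$, on letting $u\to1$.

For $\Omega_n$, regard $\xi_\vt(x)=\psi_{\cdot,\vt}(x)$ as an element of $L^2(0,1)$. Since $|\psi_{u,\vt}|\le C(1-u)^{-1/8}L$, we have $\|\xi_\vt\|\le CL$, even when $\rho=0$. Cover the ball $|\vt-\vt_0|\le\delta_n$ by $n^C$ boxes, with centres $\vt'$, so small that $R=\sup_{\vt\in B}\|\xi_\vt-\xi_{\vt'}\|$ has $\E R^2\le n^{-2}$. This is possible by integrating \eqref{osc} over $u$.

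The kernel $u\wedge u'$ has summable eigenvalues $\nu_1=4/\pi^2>\nu_2>\cdots$. Let $\Pi$ be the projection on its first $k$ eigenfunctions. Given $\eta>0$, choose finitely many unit vectors $e$ such that $\|\Pi w\|\le(1+\eta)\max_e\langle w,e\rangle$ for all $w$. If $\Omega_n\ge\eps$ and $\hat\vt\in B$, then one of the inequalities
\begin{gather*}
\sum_iR(X_i)\ge\eta n\eps,\qquad\Big\|\sum_i(1-\Pi)\xi_{\vt'}(X_i)\Big\|\ge\eta n\eps,\\
\max_e\sum_i\langle\xi_{\vt'}(X_i),e\rangle\ge\frac{1-2\eta}{1+\eta}\,n\eps
\end{gather*}
holds. By \eqref{mom}, \eqref{bern} applies to them with $v$ arbitrarily small, $v=\sum_{j>k}\nu_j$ and $v=\nu_1$, respectively. Letting $k\to\infty$ and then $\eta\to0$ gives the upper bound. For the lower bound apply Lemma \ref{tilt} to $\phi_\vt=\langle\xi_\vt,e_1\rangle$, where $e_1$ is the first normalized eigenfunction. This proves \eqref{md}.

Since $\eps_n$ may tend to zero arbitrarily slowly, a diagonal argument turns \eqref{md} into
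\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\Big|\frac{2\log P_n(\eps)}{n\eps^2}+a_T\Big|=0 .
\]
The assertions about the slopes follow from this and the monotonicity of $P_n$.
\end{proof}

\subsection{Calculation of efficiencies}\label{calc}

By Fubini's theorem, \eqref{Lambda} can be written as
\begin{equation}\label{iter}
\Lambda_\infty(s)=\kappa\int_{s_0}^sq_1(v_1)\cdots\int_{s_0}^{v_{d-1}}q_d(v_d)\int_{s_0}^{v_d}\frac{dr}{q_1(r)\cdots q_d(r)}\,dv_d\cdots dv_1,
\end{equation}
where $v_0=s$. Suppose that the scores behave like the powers $s^{\gamma_1},\dots,s^{\gamma_d}$, in the sense that $q_j(s)\sim\mathrm{const}\cdot s^{\gamma_j-\gamma_{j-1}-1}$, with $\gamma_0=0$. Then $\kappa=1$, and (A) forces $\gamma_j\le1$. Successive integration in \eqref{iter} shows that (P) holds with
\[
m=d+1,\qquad\lambda=\prod_{j=0}^d\frac1{d+1-\gamma_j}.
\]

We consider the following families, listed with the functions $a_1,\dots,a_d$ of the standardized variable $x$ that are used in \eqref{q}:
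\begin{itemize}
\item normal: $x$, $x^2$;
\item gamma: $\log x$, $x$;
\item inverse Gaussian: $-1/x$, $x$;
\item exponential: $x$;
\item logistic: $\tanh(x/2)$, $x\tanh(x/2)$;
\item Student with $\nu$ degrees of freedom: $-1/(\nu+x^2)$, $-x/(\nu+x^2)$, and also $\log(\nu+x^2)$ if $\nu$ is estimated.
\end{itemize}
All of them satisfy (A), and (C) holds for any $u_0\ne1/2$. Since $dx/ds=(1-F)/f$, formulas \eqref{q} and \eqref{iter} give the values in Table \ref{tab}. In every row with $\rho=0$ one score is of order $s$, so Theorem \ref{zero} applies to the trimmed statistic as well.

\begin{table}[ht]
\centering
\caption{Asymptotics of the $q_j$, up to constant factors, and the constants in Corollary \ref{size}}
\label{tab}
\medskip
\small
\begin{tabular}{l|cccc}
family (estimated parameters)&$q_1,\dots,q_d$&$\rho$&$m$&$\lambda(\vt)$\\\hline
normal (both)&$s^{-1/2},\,s^{-1/2}$&0&3&$1/15$\\
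gamma (both)&$s^{-1},\,1$&0&3&$1/18$\\
inverse Gaussian (both)&$s^{-2},\,s$&0&3&$1/24$\\
exponential (scale)&$1$&0&2&$1/2$\\
logistic (location, scale)&$e^{-s},\,e^{s}$&0&2&$1$\\
Student (location, scale, $\nu$)&$e^{-2s/\nu},\,e^{s/\nu},\,e^{s/\nu}$&0&2&$\frac{(\nu+1)(\nu+2)}4$\\
Student (location, scale)&$e^{-2s/\nu},\,e^{s/\nu}$&$-1/\nu$&--&--
\end{tabular}
\end{table}

We conclude with the testing problem of \cite{mno}. There a large standardized observation $x$ adds approximately $-x^6/120$ to $nw_n(1)$.

\begin{corollary}
Consider the normal family, with the mean and the variance estimated by maximum likelihood.

{\rm(i)} The exact slope of $K_n$ is zero at every alternative with finite positive variance.

{\rm(ii)} At a continuous non-normal alternative with a finite sixth moment, $K_n\to b>0$ in probability and
\[
N_K(\alpha)\sim\frac{\log^3(1/\alpha)}{15\,b}.
\]
The tests $D_n$ and $\Omega_n$ need $O(\log(1/\alpha))$ observations, and so does $K_n^\circ$ if the alternative has a locally bounded density.

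{\rm(iii)} For fixed $x>0$, the relation
\[
\log\Pb\big(\sqrt nK_n\ge xn^{1/10}\big)\sim\log\Pb\big(\sup|W|\ge xn^{1/10}\big)
\]
holds if and only if $x\le(125/12)^{2/5}\approx2.55$.

{\rm(iv)} There is a family of close alternatives against which the local approximate efficiency of $K_n$ is one and the exact efficiency is zero.
\end{corollary}

\begin{proof}
Here $L(x)$ is of order $1+x^2$, $m=3$ and $\lambda=1/15$. Part (i) follows from Theorem \ref{zero}. Part (ii) follows from Theorem \ref{limits}(ii), Corollary \ref{size} with the remark after it, and Theorem \ref{local}.

For (iii), Theorem \ref{sharp} gives the rate $n^{1/5}\min_{0\le z\le x}\{(x-z)^2/2+(15z)^{1/3}\}$. The minimum equals $x^2/2$ exactly when $z^{2/3}(x-z/2)\le15^{1/3}$ on $[0,x]$. The left side is largest at $z=4x/5$, and the condition becomes $x^5\le(125/12)^2$.

For (iv), let $\varphi$ be the standard normal density and $\psi$ the corresponding kernel at $u=1$. It is continuous and tends to $1$ at $-\infty$. By \eqref{main} it tends to $-\infty$ at $+\infty$, so it is bounded above. By \eqref{iso}, for small $\theta>0$ the function $(1-\theta\psi)\varphi$ is a density with mean $0$ and variance $1$, and $B_G(u)=-\theta u$. All its moments are finite, so $c_K^*=\theta^2$. Its distance from the normal family is
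\[
\int(1-\theta\psi)\log(1-\theta\psi)\,\varphi\,dx\sim\theta^2/2,
\]
by dominated convergence. The exact slope is zero by (i).
\end{proof}

Part (ii) covers the Lehmann, Ley--Paindaveine and contamination alternatives used in \cite{mno}. That paper found the integral EDF tests to be more efficient than the supremum ones by a moderate factor. After the usual martingale transform this factor is infinite, although the approximate slopes give no sign of it. With the circular scan the supremum test has a positive slope again, and the same asymptotic critical values.

\end{document}
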